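# A Ceiling on Cooperation in a Social Dilemma: How Far Learning Rates Can Take Slowly Conceding Satisficers

Claude

*Autonomous unpublished manuscript*

## Abstract

The satisficing algorithm of (Stimpson & Goodrich, 2003) trades speed for cooperation through its learning rate. We ask how good this trade can be in their $N$-player social dilemma, with $M+1$ actions and contribution cost $k$ fixed, when every agent may use a different, history-dependent rate in every round. We require that aspirations start no lower than the Nash payoff and move slowly, by at most a fraction $\eta$ of the distance to the current reward. Mutual defection is worth $0$ and mutual cooperation $1$.

Let $\eta=N^{-\gamma}$ for any fixed $\gamma>0$. With two actions, the supremum of the average rewards at which a large group can settle in polynomial time is exactly $1-k$ for $k<1/3$, exactly $1/2$ for $1/3<k<1/2$, and $0$ for $k>1/2$. With any number of actions it is $0$ for $k>1/2$, and for $k<1/2$ it falls short of $1$ by $\Theta(k(1+\ln\min\{M,1/k\}))$. The upper bounds last for $\exp(\Omega(\min\{N,1/\eta\}))$ rounds, even if a coordinator who sees the whole history picks the rates. The matching constructions use knowledge of the game but no communication.

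## 1. Introduction

A satisficing agent repeats an action whose reward meets its aspiration and otherwise tries a random one. (Stimpson & Goodrich, 2003) studied such agents in a multi-agent social dilemma (MASD). They proved that an agent who starts with an aspiration of at least the Nash payoff, and lowers it slowly, is unlikely to be exploited by defectors. Their simulations show that small groups of these agents cooperate, but that the average reward sinks toward $1/2$, the value of random play, as the group grows. They identify the learning rate as the parameter that balances the quality of the outcome against the time needed to reach it.

Their agents share one constant rate, which leaves much room for improvement. Agents could learn at different speeds, pause, or speed up after a good round. In this paper we bound what all such changes can achieve. We keep uniform random search and the two conditions behind the guarantee against defectors, and we allow the rates to be chosen in any other respect.

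We first construct a *ratchet*, a rule for varying the rates that lifts a large group well above $1/2$ when contributions are cheap. Its running time is only logarithmic in $N$ for a given step size. We then prove that it is optimal for two actions and $k<1/3$, and that its loss is optimal up to an absolute constant factor for any number of actions and $k<1/2$.

The table gives the best average reward $F$ at which the group can settle in polynomial time. Here $M$ and $k$ are fixed, $N\to\infty$, the step size is at most $N^{-\gamma}$, and $\mu=\min\{M,1/k\}$.

| Case | Best average reward |
|---|---|
| $M=1$, $k<1/3$ | $F=1-k$ |
| $M=1$, $1/3<k<1/2$ | $F=1/2$ |
| any $M$, $k>1/2$ | $F=0$ |
| any $M$, $k<1/2$ | $\frac{k}{20}(1+\ln\mu)\le 1-F\le k(5+\ln\mu)$ |

The third row includes $k=0.6$, the value at which Stimpson and Goodrich observed pairs of agents cooperating.

## 2. Related Literature

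The algorithm descends from the two-player model of (Karandikar et al., 1998). Stimpson and Goodrich also announce that a fixed group with high and similar aspirations is likely to reach mutual cooperation under a suitable learning rate. Later aspiration-based rules select efficient outcomes in broad classes of games (Chasparis et al., 2013; Marden et al., 2014). These are long-run results for a fixed number of players. Exponential lower bounds for reaching equilibrium by uncoupled learning are known (Hart & Mansour, 2010), but they rest on the difficulty of communicating unknown payoffs. Our bound concerns one game that everyone may know.

The closest results are ceilings of one half. (Du et al., 2014) found that cooperators do not form the majority in a well-mixed linear public goods dilemma when aspirations are fixed and switching is noisy. (Foster et al., 2026) proved a ceiling of one half for a class of two-action imitative dynamics. Proposition 4.1 below is an elementary observation in the same spirit. Our main results show that variable rates break this ceiling, and they locate the one that replaces it.

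Varying the learning rate to improve multi-agent learning is the idea behind WoLF (Bowling & Veloso, 2002). (Wolfe & Plotkin, 2026) report that unequal rates promote cooperation among learners of reactive strategies. That a chance joint move can lock aspiration learners into cooperation is the *stochastic collusion* of (Macy & Flache, 2002). Our logarithm comes from a population version of the classical problem of when to stop drawing uniform random numbers (Moser, 1956). We know of no earlier bound for satisficing groups that covers arbitrary history-dependent rates.

## 3. The Social Dilemma

In this section we restate the MASD in convenient units. Each of $N$ agents contributes a fraction $v_i\in V=\{0,1/M,\dots,1\}$ of its resources. Agent $i$ receives
$$r_i=x-kv_i,\qquad x=\frac1N\sum_{j=1}^N v_j,\qquad \frac1N<k<1.$$
The reward in (Stimpson & Goodrich, 2003) is $R_i=r_i/(1-k)$. We use three properties of the game.

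1. **Average Reward.** The average of the $R_i$ is $x$. It equals $0$ at the Nash equilibrium and $1$ at mutual cooperation.
2. **Range.** Every $r_i$ lies in $[-k,1]$.
3. **Free Riding.** An agent who plays $0$ receives $r_i=x\ge0$.

## 4. Satisficing with Variable Rates

### 4.1 Extending the Algorithm

Fix a step size $\eta\in(0,1)$ and initial aspirations $a_i(0)\ge0$. Initial actions are independent and uniform on $V$. Figure 1 states the algorithm. The original is the case in which every $\lambda_i(t)$ equals $1-\eta$.

> In each round $t$, each agent $i$ does the following.
> 1. It receives $r_i(t)$. It is *satisfied* if $r_i(t)\ge a_i(t)$.
> 2. If satisfied, it keeps its action. Otherwise it draws $v_i(t+1)$ uniformly from $V$.
> 3. It sets $a_i(t+1)=\lambda_i(t)a_i(t)+(1-\lambda_i(t))r_i(t)$, where $\lambda_i(t)\in[1-\eta,1]$.

*Figure 1. The satisficing algorithm with variable rates.*

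A *schedule* chooses the rates. It may use the parameters of the game, the history of all agents, and independent randomness, but it cannot see future draws. We think of each agent as reading its draws, starting with its initial action, from its own infinite list of independent uniform values. A draw *belongs* to the round in which it is first played.

The group has *settled* when every agent is satisfied. From then on no aspiration can rise above its reward, so no action changes.

We repeatedly use Hoeffding's inequality (Hoeffding, 1963): a sum of $n$ independent variables, each confined to an interval of length $D$, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(nD^2))$.

### 4.2 An Example: A Common Rate

The following case gives a baseline.

**Proposition 4.1** *Let $M=1$. Suppose that the initial aspirations are equal and that in each round all agents use the same rate. Then the probability that $x(t)\ge\frac12+\epsilon$ for some $t\le T$ is at most $(T+1)e^{-2\epsilon^2N}$.*

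**Proof.** Two rewards in the same round differ by at most $k$, so by induction two aspirations do as well. If some contributor $i$ is satisfied, then $x\ge a_i+k\ge a_j$ for all $j$. Every free rider is then satisfied, and $x$ cannot rise. Otherwise every contributor redraws, and the next number of contributors is dominated by a Binomial$(N,\frac12)$ variable. Apply Hoeffding's inequality to these rounds and to round $0$. ∎

## 5. The Ratchet

In this section we show how variable rates beat one half. Some low contributors let their aspirations rise to meet their rewards, while everyone else stops learning. A tiny dip in $x$ then makes exactly these agents redraw, all at once. If this raises $x$ by more than $k$, each of them is satisfied whatever it drew, and the gain is kept. For example, with $M=1$ and $k$ just below $0.1$, the group climbs through $0.5, 0.6,\dots,0.9$.

### 5.1 The Rule

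Agent 1, the *pacer*, starts with $a_1(0)=2$. It stays dissatisfied until the end, and its random play supplies the dips. The other agents are *climbers*. Write $y=\frac1N\sum_{i\ge2}v_i$, so that $y\le x\le y+1/N$. Let $\ell=\lceil(\ln N)/\eta\rceil$, and divide time into phases of $3\ell$ rounds. Figure 2 gives the rule. The choice of volunteers is specified in the proof of Theorem 5.1.

> In the first round $t_0$ of a phase, some climbers volunteer. All other agents use rate $1$ throughout the phase. A volunteer does the following.
> 1. For $\ell$ rounds, it raises its aspiration as fast as Figure 1 permits toward the target $r_i(t_0)-2/N$, without passing the target. It never lowers its aspiration.
> 2. It then uses rate $1-\eta$ until it is dissatisfied. From that round to the end of the phase it uses rate $1$.
>
> After the last phase, every agent uses rate $1-\eta$ when dissatisfied and rate $1$ otherwise.

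*Figure 2. The ratchet.*

Call the group *ready* in round $t$ if $r_i(t)\ge a_i(t)+2/N$ for every climber. In this section, "with high probability" means with probability tending to $1$ as $N\to\infty$, uniformly in $\eta$.

**Lemma 5.1** *Suppose that the group is ready at the start of a phase with at least one volunteer. With high probability, some climber is dissatisfied during the phase, and in the first such round the dissatisfied climbers are exactly the volunteers. If their draws raise $y$ by at least $k+3/N$, then the group is ready from the next round through the start of the next phase.*

**Proof.** Until a climber redraws, $y$ is constant and $r_i(t)\ge r_i(t_0)-1/N$. So no climber is dissatisfied in step 1, and no non-volunteer is dissatisfied before the first redraw.

Let $g$ be a volunteer's distance to its target. The quantity $g+1/N$ starts at most $1$ and is multiplied by at most $1-\eta$ in each round until $g=0$. Every volunteer therefore reaches its target within $\ell$ rounds.

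All volunteers now have the same value of $b=a_i+kv_i$, namely $x(t_0)-2/N\ge y-2/N$. They are satisfied exactly when $x\ge b$. While they are satisfied, $b$ follows the common update $b\leftarrow b+\eta(x-b)$. Hence they become dissatisfied together.

While $b\le y$, it rises by at least $\eta v_1/N$ per round. With high probability the pacer's next $\ell$ actions sum to more than $2/\eta$, which forces $b>y$. With high probability its following $\ell$ actions include a $0$, which makes $x=y<b$ if the volunteers have not already been dissatisfied.

When they redraw, the volunteers have $a_i\le b\le y+1/N$. If $y$ rises to $y'\ge y+k+3/N$, their rewards are afterwards at least $y'-k\ge a_i+2/N$. The other climbers have unchanged aspirations and higher rewards than in round $t_0$. ∎

### 5.2 What the Ratchet Achieves

**Theorem 5.1** *Fix $M$, $k<1/2$ and $\epsilon>0$, and let $\mu=\min\{M,1/k\}$. For each value below and every $\eta$, there are nonnegative initial aspirations and a schedule under which, with high probability, the group settles within $O((\ln N)/(k\eta))$ rounds with $x$ at least that value:*

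- *(a) $\frac12-\epsilon$;*
- *(b) $1-k(5+\ln\mu)-\epsilon$;*
- *(c) $1-k-\epsilon$, provided that $M=1$ and $k<1/3$.*

*Each agent's rates depend only on the parameters, the round number, its own history and private coins.*

**Proof.** For (a), give every agent aspiration $0$. With high probability $x(0)>\max\{k,\frac12-\epsilon\}$, and the group is settled in round $0$.

For (b) and (c) we use the ratchet. Suppose that the group is ready after the last phase. The climbers then remain satisfied, and the pacer's reward is $y-(k-1/N)v_1$. While $a_1>y$, the pacer's aspiration falls by at least $\eta(k-1/N)v_1$ per round. With high probability $a_1\le y$ after $\ell$ rounds, and the pacer is satisfied within $\ell$ more, at the latest when it draws $0$. The group has then settled. It remains to choose the volunteers. Let $\kappa$ be a constant slightly larger than $k$.

*(b)* Give the climbers aspiration $0$, so that the group is ready in round $0$ with high probability. Using a private coin, a climber attaches to each draw $v$ a *rank* $\rho$, uniform on $[0,1)$, with $v=\lfloor(M+1)\rho\rfloor/M$. For every $\theta\in[0,1]$,
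$$E[v\,\mathbf 1_{\rho<\theta}]\le\frac{\theta^2}2,\qquad E[(1-v)\,\mathbf 1_{\rho\ge\theta}]\le\frac{(1-\theta)^2}2.\tag1$$
To see this, let $W$ be uniform on $[0,1]$ and let $Mv'$ be Binomial$(M,W)$. Then $v'$ is uniform on $V$ and $E[v'\mathbf 1_{W<\theta}]=\theta^2/2$. Among events of probability $\theta$, the one consisting of the lowest ranks minimizes this expectation. The second inequality follows by symmetry.

Put $z_0=1$. While $z_j\ge8\kappa$, let $\theta_j\in[\frac12,1)$ solve $z_j\theta_j(1-\theta_j)=2\kappa$, and put $z_{j+1}=\theta_jz_j$. Since $z_j-z_{j+1}\ge2\kappa$, this stops at some $J\le1/(2\kappa)$ with $z_J<8\kappa$.

In phase $j=0,\dots,J-1$, a climber volunteers if it volunteered in all earlier phases and its current rank is below $\theta_j$. By induction and the law of large numbers, the volunteers form a fraction $z_{j+1}+o(1)$ of the group. By (1), their draws raise $y$ by at least
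$$z_j\left(\frac{\theta_j}2-\frac{\theta_j^2}2\right)-o(1)=\kappa-o(1).$$
So with high probability Lemma 5.1 applies in every phase.

We now bound the final value of $1-x$, omitting $o(1)$ terms. Put $\sigma_j=1/(1-\theta_j)=z_{j+1}/(2\kappa)$. By (1), the climbers who first decline in phase $j$ account for at most
$$z_j(1-\theta_j)^2/2=\kappa/(\sigma_j-1).$$
They account for nothing if $\sigma_j\ge M+1$, since then they all play $1$. The remaining numbers $\sigma_j-1$ lie in $[1,\mu]$ and are at least $1$ apart, so their reciprocals sum to at most $1+\ln\mu$. The climbers who never decline account for $z_J/2<4\kappa$. The total is at most $\kappa(5+\ln\mu)$.

*(c)* Let $n_0\ge2$ be the least integer with $1-n_0k\le\frac12$. Then $1-n_0k>\frac12-k$. Also $1-n_0k>k$: for $n_0=2$ this says $k<\frac13$, and for $n_0\ge3$ it follows from $k<\frac14$. Choose $\kappa$ so that $x^*=1-n_0\kappa$ still exceeds both $\frac12-k$ and $k$.

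Give $\lfloor2x^*N\rfloor$ climbers aspiration $0$, and give the rest a fixed aspiration $a\in(\frac12-k,x^*)$. Begin with a phase that has no volunteers. The first set contributes $x^*+o(1)>\max\{k,a\}$ to $x$, so its members stay satisfied, as do all climbers who play $0$. Hence $x\le\frac12+o(1)<a+k$, and members of the second set redraw until they play $0$. Since $N2^{-3\ell}\to0$, with high probability the phase ends with the group ready and $y=1-n_0\kappa+o(1)$.

Now run phases $n=n_0,n_0-1,\dots,2$. In phase $n$, each climber who plays $0$ volunteers with probability $2/n$. Inductively the free riders form a fraction $n\kappa+o(1)$ of the group, so the volunteers form a fraction $2\kappa+o(1)$ and $y$ rises by $\kappa+o(1)$. Lemma 5.1 applies each time, and finally $y=1-\kappa+o(1)$. ∎

The ratchet keeps the original protection against defectors. No aspiration falls before the last phase ends. After that, an agent facing only defectors plays exactly as it would under the original algorithm, starting from an aspiration of at least $0$.

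## 6. The Ceiling

In this section we bound what any schedule can achieve.

### 6.1 Intuition

An agent who has just rejected a low action can accept a higher one only if its aspiration falls or $x$ rises. Its aspiration cannot fall far below recent values of $x$, because the agent soon draws $0$, is satisfied, and stops conceding. So higher actions must be paid for by a rise in $x$.

Consider the last rise, of size $k\Delta$. It lets the agents who redraw accept an increase of at most $\Delta$, and on average they gain at most $\Delta/2$. To produce the rise they must form a fraction $2k$ of the group. They end with average action at most $1/2$, so the group loses at least $k$.

With many actions, earlier rises are costly too. When $x$ still has $nk$ to climb, a fraction $nk$ of the agents must still be searching. Each has only about $n$ useful draws left and ends about $1/n$ short of the top. Summing these losses gives a logarithm.

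### 6.2 Theorem

Fix a horizon $T\ge1$ and a small constant $\delta>0$, and let $L=\lfloor k\delta/(2\eta)\rfloor$. Call an agent *regular* if its first $T+1$ draws contain no $L$ consecutive nonzero values. All rounds below are at most $T$.

**Lemma 6.1** *Let $i$ be regular and $q\le t$. If $a_i(q)\ge h$, and $x\ge h$ throughout $[q,t]$, then $a_i(t)\ge h-k\delta$.*

**Proof.** We may take $q$ to be the last round in $[q,t]$ with $a_i\ge h$, and assume $q<t$. Aspirations fall only when an agent is dissatisfied, so $i$ is dissatisfied in round $q$. Let $q=q_1<\dots<q_n$ be its dissatisfied rounds in $[q,t)$.

In rounds $q_2,\dots,q_n$ we have $a_i<h\le x$, so the agent is not playing $0$. Its actions in these rounds are $n-1$ consecutive draws, whence $n\le L$. Since $h\le1$ and rewards are at least $-1$, we have $a_i(q+1)\ge h-2\eta$, and each later dissatisfied round lowers $a_i$ by at most $2\eta$. Thus $a_i(t)\ge h-2\eta L\ge h-k\delta$. ∎

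**Lemma 6.2** *Let $i$ be regular and satisfied in round $t$. If $x\ge m$ throughout $[q,t]$, then*
$$v_i(t)\le v_i(q)+\frac{x(t)-m}{k}+\delta.$$

**Proof.** If $i$ is never dissatisfied in $[q,t)$, then $v_i(t)=v_i(q)$. Otherwise, in its first dissatisfied round, its aspiration exceeds $h=m-kv_i(q)$. Lemma 6.1 gives $x(t)-kv_i(t)\ge a_i(t)\ge h-k\delta$. Rearranging proves the claim. ∎

These two lemmas are deterministic. The next one collects what we need about the draws, and it uses two constructions.

First, for $s\ge-1$, let $Z_s$ be the set of agents with a draw belonging to round $s+1$. Given $d,w\in V$, put $c_i=\min\{w,v_i(s)+d\}$, with the convention $v_i(-1)=1$. For $i\in Z_s$, let $Y_i$ be the first entry of its list that is at most $c_i$, starting from its draw for round $s+1$.

Second, call a draw *low* if it is at most $1/2$. Given an interval of rounds, call a draw in it *live* if the same agent has no earlier low draw in the interval. Put $f_e(v)=\max\{0,v-1+e\}$ and $\phi(e)=E f_e(U)$, where $U$ is uniform on $V$.

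**Lemma 6.3** *Fix a finite set $\mathcal E\subset[0,\frac14]$. There are $c',C'>0$, depending only on $M,k,\delta,\mathcal E$, such that under any schedule the following hold with probability at least $1-C'T^2(e^{-c'N}+e^{-c'/\eta})$.*

1. *At most $\delta N/2$ agents are not regular.*
2. *For all $-1\le s<T$ and $d,w\in V$, we have $\sum_{i\in Z_s}Y_i\le\sum_{i\in Z_s}c_i/2+\delta N$.*
3. *For every interval in $[0,T]$ and every $e\in\mathcal E$, the sum of $f_e$ over the live draws is at most $2\phi(e)A+\delta N$, where $A$ is the number of agents with a draw in the interval.*

**Proof.** An agent fails to be regular with probability at most $(T+1)(M/(M+1))^L$. Markov's inequality gives the first statement.

Fix $s,d,w$ and condition on the history through round $s$. The $Y_i$ are independent, and $Y_i$ is uniform on $V\cap[0,c_i]$, with mean $c_i/2$. The inequality in the second statement fails with probability at most $e^{-2\delta^2N}$. Take a union bound over $s,d,w$.

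Fix an interval and $e$. Reveal the draws in order of round, and within a round in order of agent. Whether a draw is live is known before its value is revealed. So the live draws, continued by fresh ones, form an independent uniform sequence $U_1,U_2,\dots$.

At most $A\le N$ live draws are low. Each $U_j$ is low with probability at least $1/2$, so except with probability $e^{-N/6}$ there are fewer than $3N$ live draws. The variables $f_e(U_j)-2\phi(e)\mathbf 1_{U_j\le1/2}$ lie in $[-1,1]$ and have nonpositive mean. Except with probability $3Ne^{-\delta^2N/6}$, their first $3N$ partial sums are all at most $\delta N$. These two facts give the inequality in the third statement. Take a union bound over intervals and $e$. ∎

**Theorem 6.1** *Fix $M$, $k\in(0,1)$ and $\epsilon>0$, and let $\mu=\min\{M,1/k\}$. There are $c,C>0$ such that the following holds for all $N>1/k$, all $\eta$, all nonnegative initial aspirations and every schedule. Put $K=\min\{N,1/\eta\}$. With probability at least $1-Ce^{-cK}$, every round $\tau\le e^{cK}$ in which at most $cN$ agents are dissatisfied has*

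- *(a) $x(\tau)\le\max\{\frac12,1-k\}+\epsilon$;*
- *(b) $x(\tau)\le\epsilon$, if $k>\frac12$;*
- *(c) $x(\tau)\le\frac12+\epsilon$, if $M=1$ and $k>\frac13$;*
- *(d) $x(\tau)\le1-\frac k{16}(\ln\mu-3)+\epsilon$.*

**Proof.** Let $B=\lceil\mu/2\rceil$, and let $\mathcal E$ consist of the numbers
$$e_n=\frac12\left(\frac1{n+1}-\frac1B\right),\qquad 1\le n\le B-1.$$
Take $\delta<1/(2M)$ sufficiently small in terms of $M,k,\epsilon$. Apply Lemma 6.3 with $T=\lfloor e^{cK}\rfloor$, where $c=\min\{c'/3,\delta/2\}$, and assume that its conclusions hold. Fix a round $\tau$ as in the theorem. Call an agent *good* if it is regular and satisfied in round $\tau$. All but $\delta N$ agents are good.

*(a)* Let $w$ be the largest action of a good agent in round $\tau$. Let $s$ be the last round before $\tau$ with $x(s)\le x(\tau)-k/(2M)$, or $s=-1$ if there is none. For good $i$ and $q\in(s,\tau]$, Lemma 6.2 gives $v_i(\tau)<v_i(q)+1/M$. Actions are multiples of $1/M$, so
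$$v_i(\tau)\le v_i(q)\qquad\text{for all }q\in(s,\tau].\tag2$$

If $s=-1$, put $d=0$. Otherwise put $\Delta=(x(\tau)-x(s))/k\ge1/(2M)$, and let $d$ be the largest element of $V$ not exceeding $\Delta+\delta$. Lemma 6.2 with $m=x(s)$ then gives $v_i(\tau)\le v_i(s)+d$. In both cases, $v_i(\tau)\le c_i$ for good $i$.

If a good agent lies in $Z_s$, its action in round $\tau$ is a draw belonging to $(s,\tau]$ and is at most $c_i$. So it played $Y_i$ during $(s,\tau]$, and (2) gives $v_i(\tau)\le Y_i$. If it lies outside $Z_s$, then (2) gives $v_i(\tau)\le v_i(s+1)=v_i(s)$. By the second statement of Lemma 6.3,
$$x(\tau)\le\frac1N\sum_{\text{good }i\notin Z_s}\min\{w,v_i(s)\}+\frac1N\sum_{i\in Z_s}\frac{c_i}2+2\delta.\tag3$$

If $s=-1$, this says $x(\tau)\le w/2+2\delta$. Otherwise let $z=|Z_s|/N$. Using $c_i/2\le v_i(s)+d/2$ in (3) gives
$$k\Delta\le zd/2+2\delta\le z\Delta/2+3\delta,\tag4$$
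so $z\ge2k-12M\delta$. Using $c_i\le w$ in (3) now gives
$$x(\tau)\le w(1-z/2)+2\delta\le w(1-k)+(6M+2)\delta.\tag5$$
In either case,
$$x(\tau)\le w\max\{\tfrac12,1-k\}+(6M+2)\delta,\tag6$$
which proves (a).

*(b)* Lemma 6.1 with $q=0$ and $h=0$ shows that good agents always have $a_i\ge-\delta$. A good agent is satisfied playing $w$, so $x(\tau)\ge kw-\delta$. With (6), this gives $(k-\frac12)w\le(6M+3)\delta$. For small $\delta$ this forces $w=0$, and so $x(\tau)\le\delta$.

*(c)* We may assume $s\ge0$. Since $\Delta\ge\frac12$, inequality (4) rules out $d=0$ for small $\delta$. Hence $d=1$ and $\Delta\ge1-\delta$. By (5), $x(s)\le1-2k+9\delta$. A contributor in round $s$ therefore receives at most $1-3k+9\delta$, which is below $-\delta$ for small $\delta$. So every good agent who contributes in round $s$ lies in $Z_s$. The first sum in (3) vanishes, and $x(\tau)\le\frac12+2\delta$.

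*(d)* We may assume $\ln\mu>3$. For $0\le n\le B-2$, let $s_n$ be the last round up to $\tau$ with $x(s_n)\le x(\tau)-nk/4$, or $-1$ if there is none. Thus $s_0=\tau$. Let $p_n$ be the fraction of agents with a draw in $(s_n,\tau]$. Then $p_0=0$ and
$$p_n\ge nk/4.\tag7$$
Indeed, if $s_n\ge0$, only these agents can account for the rise in $x$ since round $s_n$. If $s_n=-1$, then $p_n=1\ge nk/4$.

For $n\ge1$, consider the $(p_n-p_{n-1})N$ agents whose last draw up to round $\tau$ belongs to $I_n=(s_n,s_{n-1}]$. A good one is satisfied in round $s_{n-1}$ and already plays $v_i(\tau)$ there. Lemma 6.2 with $t=s_{n-1}$ and $m=x(\tau)-nk/4$ gives
$$v_i(\tau)\le v_i(q)+\tfrac14+\delta\qquad\text{for all }q\in I_n.$$
If its last draw is not live in $I_n$, then $v_i(\tau)\le\frac34+\delta$. Since $e_n\le\frac14-\frac1{2B}\le\frac14-\delta$, this means that $f_{e_n}(v_i(\tau))=0$.

Every action satisfies $1-v\ge e_n-f_{e_n}(v)$. Sum this over the agents under consideration. Apply the third statement of Lemma 6.3 with $A\le p_nN$, and allow a further $\delta N$ for agents who are not good. These agents then account for at least
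$$e_n(p_n-p_{n-1})-2\phi(e_n)p_n-2\delta$$
of $1-x(\tau)$. Summing by parts, with $e_{B-1}=0$, gives
$$1-x(\tau)\ge\sum_{n=1}^{B-2}p_n\big(e_n-e_{n+1}-2\phi(e_n)\big)-2B\delta.\tag8$$

We have $P(1-U\le u)\le u+1/(M+1)$. Integrating over $u\in[0,e]$ and using $B\le(M+1)/2$ gives $2\phi(e)\le e(e+1/B)$. Hence $2\phi(e_n)\le1/(4(n+1)^2)$, and the coefficient of $p_n$ in (8) is at least
$$\frac1{2(n+1)(n+2)}-\frac1{4(n+1)^2}=\frac n{4(n+1)^2(n+2)}.$$
By (7) and $n^2/(n+1)^2\ge1-2/(n+1)$, the sum in (8) is at least
$$\frac k{16}\sum_{n=1}^{B-2}\left(\frac1{n+2}-\frac2{(n+1)(n+2)}\right)\ge\frac k{16}\left(\sum_{j=1}^B\frac1j-\frac52\right).$$
The harmonic sum is at least $\ln B+\frac12$, and $B\ge\mu/2$. So the right side is at least $\frac k{16}(\ln\mu-3)$, which proves (d). ∎

### 6.3 Many Actions and Convergence Time

Fix $\gamma>0$ and let $\eta=N^{-\gamma}$. Call a value *attainable* if, for some nonnegative initial aspirations and schedules, the group settles within $N^{O(1)}$ rounds with $x$ at least that value, with probability tending to $1$. Let $F$ be the supremum of the attainable values in $[0,1]$, or $0$ if there are none.

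**Corollary 6.1** *For every $\gamma>0$, the quantity $F$ satisfies the table in Section 1.*

**Proof.** The schedules of Theorem 5.1 take polynomial time, while the horizon of Theorem 6.1 exceeds every polynomial. The first three rows and the upper bound on $1-F$ follow directly. For $k<\frac12$, parts (a) and (d) of Theorem 6.1 give $1-F\ge k$ and $1-F\ge\frac k{16}(\ln\mu-3)$. Averaging these with weights $\frac15$ and $\frac45$ gives $1-F\ge\frac k{20}(1+\ln\mu)$. ∎

Stimpson and Goodrich observed that their algorithm degrades gracefully as actions are added. For large groups with $k<1/2$ and the best possible rates, the corollary gives the order of this degradation. The loss grows logarithmically in $M$ until $M$ is about $1/k$, and its order does not change after that.

The exponential delay also has the right order when $\eta\le1/N$. Give every agent aspiration $1-k$ and rate $1$. At mutual cooperation everyone is satisfied. At any other joint action, the agents with the largest action receive at most $(1-k)x<1-k$ and are dissatisfied. With probability at least $(M+1)^{-N(M+1)}$, all dissatisfied agents draw $0$ for $M$ rounds, which leaves everyone at $0$, and then all agents draw $1$. So mutual cooperation is reached in expected time $e^{O(N)}$.

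## 7. Discussion

We have bounded how far the choice of learning rates can improve the satisficing algorithm for large groups that concede slowly. With two actions and $k<1/3$, variable rates raise the attainable reward from $1/2$ to $1-k$, and no schedule does better in polynomial time. At $k=1/3$ the optimum drops from $2/3$ to $1/2$, because the last step of the climb would have to start where contributors earn less than the Nash payoff. Above $k=1/2$, for any number of actions, a group that settles quickly settles on almost universal defection.

The proof of the ceiling never limits how fast a satisfied agent raises its aspiration. The obstacle is slow concession, the same feature that protects an agent against defectors.

Several questions remain. We have not determined the constant in the logarithmic loss, or the values of $F$ at the boundary points $k=1/3$ and $k=1/2$. The bounds are asymptotic and give no numerical prediction for a fixed rate such as $0.99$. We do not know whether the term $1/\eta$ in the horizon is needed. The ratchet also assumes that an agent knows the parameters and the order of its own actions. That knowledge cannot break the ceiling, but it is open whether the ceiling can be reached without it. Finally, our proofs use uniform search throughout, so they leave room for the better search methods that Stimpson and Goodrich proposed as future work.
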